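# Sample-centred sieves on reproducing kernel exponential manifolds over the interval and the circle

Claude

*Autonomous unpublished manuscript*

## 1.1 Introduction

This paper shows that the pseudo maximum likelihood estimator built from Gaussian kernels centred at sample points diverges in the topology of the exponential manifold. This holds on the interval and on the circle, for almost every true density. On the circle we also determine exactly which sequences of centres give convergent projections.

Fukumizu [5] constructed an exponential manifold modelled on a reproducing kernel Hilbert space (RKHS), and proposed to maximize the likelihood over growing finite dimensional submanifolds. His consistency proof for this pseudo-MLE passes through the RKHS norm. It rests on an assumption, called (A-1), that the Kullback–Leibler (KL) projections onto the submanifolds converge in that norm. As a practical choice he suggests the span of $k(\cdot,X_1),\dots,k(\cdot,X_\ell)$, and leaves the extension of the theory to these random subspaces open. Sriperumbudur et al. [12] later noted that it is unclear for which kernels (A-1) can be met.

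We study the Gaussian RBF kernel on $[-1,1]$, and the translation invariant kernels on the unit circle whose eigenvalues $s_j^2$ satisfy $s_j/s_{j-1}\asymp j^{-\gamma}$ with $0<\gamma\le1$. The Gaussian RBF kernel restricted to the circle has $\gamma=1/2$. There are three results.

* On the circle, distinct centres $x_1,x_2,\dots$ satisfy (A-1) if and only if $\sum_{i\le\ell}x_i^r=O(\ell^{r\gamma})$ for every integer $1\le r<1/\gamma$ (Theorem 1). For the Gaussian RBF kernel, sample points violate this almost surely, whatever the true density is.
* On the circle with $\gamma=1$, the pseudo-MLE with sample centres and slowly growing $\ell$ is consistent in the RKHS norm for every true density in the model. The same holds for $\gamma\ge1/2$ when $E[X]=0$ (Theorem 2).
* On the circle with $\gamma<1$, and for the Gaussian kernel on the interval, the pseudo-MLE leaves every bounded subset of the RKHS as $\ell\to\infty$, for almost every true density. No choice of $\ell\le n$ is then consistent in norm, even one that uses the data and the true density (Theorem 3).

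"Almost every" is meant in the sense of prevalence [7], made precise in Section 1.3.2. The divergence concerns the natural parameter. On the circle, the same estimator with $\ell=\lceil\log n\rceil$ converges in KL divergence at a nearly parametric rate.

The closest earlier result is Seidman's example [11], in which least-squares projection diverges for a specially constructed compact operator; see also [3, Section 3.3]. Here the kernel and the subspaces are standard ones, and the problem is nonlinear and random. Stability of $L^2$ projections has been studied for finite elements [2] and, in $L^p$, for kernels of finite smoothness [6]. Sample centres are used with a Tikhonov penalty in [10, 14], and [14] proves RKHS-norm consistency of a penalized score matching estimator. The known inconsistency of kernel interpolation [9, 15] comes from fitting noise, whereas the divergence below already occurs for the exact KL projections.

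Several ideas are borrowed. Deriving stability from a direct and an inverse estimate is classical [8], and Lemma 2 is a convexity argument in the manner of [1]. The description of a span of smooth kernels as a perturbation of the leading eigenfunctions underlies the RBF-QR algorithm [4].

## 1.2 Submanifolds spanned by kernel functions

### 1.2.1 Kernels and subspaces

Let $\Omega$ be the unit circle of $\mathbb C$ or the interval $[-1,1]$, and let $\mu$ be the uniform probability on $\Omega$. Let $\mathscr H$ be an RKHS on $\Omega$ that has a continuous kernel and contains the constants. For $u\in\mathscr H$ put
$$f_u=e^{u-\Psi(u)},\qquad \Psi(u)=\log\int e^u\,d\mu,\qquad \|u\|=\min_{c\in\mathbb R}\|u+c\|_{\mathscr H}.$$
Parameters that differ by a constant are identified. On the tangent space $\{u:\int u\,d\mu=0\}$ the norm $\|\cdot\|$ is equivalent to $\|\cdot\|_{\mathscr H}$, so it defines the manifold topology of $\{f_u\}$. We have $\operatorname{osc}u:=\max u-\min u\le C\|u\|$, and $\|u\|_{\mathscr H}\le C\|u\|$ whenever $u$ has a zero.

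We write $\|u\|_2$ for the $L^2(\mu)$ norm and $|u|_2$ for the standard deviation under $\mu$. We also put $\|u\|_*=\|u\|_2+\|u'\|_2$, so that $\|u\|_\infty\le C\|u\|_*$. On the circle, derivatives are taken in the angle $\theta$.

The centres $x_1,x_2,\dots\in\Omega$ are always distinct. Two settings are considered.

**(C$_\gamma$)** $\Omega$ is the circle, $0<\gamma\le1$, and
$$k(x,y)=\sum_{j\in\mathbb Z}s_j^2x^jy^{-j},\qquad s_j=s_{-j}>0,\qquad s_j/s_{j-1}\le C_0j^{-\gamma}\quad(j\ge1).$$
If $\gamma<1$, we also require $s_j/s_{j-1}\ge c_0j^{-\gamma}$. The subspace is
$$V_\ell=\mathbb R+\Big\{\sum_{i\le\ell}a_ik(\cdot,x_i):\sum_ia_i=0\Big\}.$$

The constraint on the $a_i$ results from intersecting the span with the tangent space at the uniform density, as prescribed in [5]. The functions $\phi_{2j-1}=\sqrt2s_j\cos j\theta$ and $\phi_{2j}=\sqrt2s_j\sin j\theta$, $j\ge1$, form an orthonormal basis of $\mathscr H/\mathbb R$.

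The kernel $\exp(-|x-y|^2/2\sigma^2)$ satisfies (C$_{1/2}$), because $s_j^2$ is proportional to the modified Bessel function $I_j(\sigma^{-2})$. The wrapped Gaussian kernel, for which $s_j^2=e^{-\sigma^2j^2/2}$, satisfies (C$_1$).

**(G)** $\Omega=[-1,1]$ and $k=1+k_\sigma$, where $k_\sigma(x,y)=\exp(-(x-y)^2/2\sigma^2)$. The subspace is
$$V_\ell=\operatorname{span}\{1,k_\sigma(\cdot,x_1),\dots,k_\sigma(\cdot,x_\ell)\}.$$
Here we put $\gamma=1/2$, $s_j=(2\sigma)^{-j}/\sqrt{j!}$ and $g(x)=e^{-x^2/2\sigma^2}$.

The functions $\phi_{j+1}(x)=g(x)(x/\sigma)^j/\sqrt{j!}$, $j\ge0$, form an orthonormal basis of the RKHS of $k_\sigma$ [13]. The nonzero coefficients of the constant $1$ in this system are $\big(4^{-i}\binom{2i}{i}\big)^{1/2}$. They are bounded by one and are not square summable. Thus $\mathscr H$ is the orthogonal sum of $\mathbb R$ and that RKHS, and $(\phi_j)$ is again an orthonormal basis of $\mathscr H/\mathbb R$.

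In both settings, $u^{(\ell)}$ denotes the minimizer of $\mathrm{KL}(f_u\|f_v)$ over $v\in V_\ell$. It exists and is unique up to a constant, since $f_u$ has full support. The assumption of [5] under study is the following.

**(A-1)** $\|u^{(\ell)}-u\|\to0$ for every $u\in\mathscr H$.

Positive constants $c,C$ depend only on the kernel unless indicated otherwise. "For large $\ell$" means beyond a threshold that does not depend on the centres. Distances are measured in $\|\cdot\|$ unless marked.

For $d\ge1$, let $\mathscr P_d$ be the space of real trigonometric polynomials of degree less than $d$ under (C$_\gamma$). Under (G), let it be $g$ times the polynomials of degree less than $d$.

**Lemma 1** *In both settings, for $w\in\mathscr H$ and $t\in\mathscr P_d$,*
$$\operatorname{dist}_{L^2}(w,\mathscr P_d)\le Cs_d\|w\|_{\mathscr H},\qquad \|t\|_*\le Cd^2\|t\|_2. \tag{1.1}$$

*Proof* The second bound is the Bernstein or Markov inequality in $L^2$. On the circle, the first follows by truncating the Fourier series.

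Under (G), we have $w/g=\sum_ja_js_j(2x)^j$ with $|a_j|\le2\|w\|_{\mathscr H}$. Put $x=\cos\theta$. The coefficient of $\cos N\theta$ is at most $4\|w\|_{\mathscr H}$ times
$$\sum_{i\ge0}s_{N+2i}\binom{N+2i}{i}=s_N\sum_{i\ge0}\frac{\sqrt{N!\,(N+2i)!}}{(2\sigma)^{2i}\,i!\,(N+i)!}\le s_Ne^{1/2\sigma^2},$$
because $N!(N+2i)!/((N+i)!)^2\le\binom{2i}{i}\le4^i$. Summing over $N\ge d$ proves the claim. □

### 1.2.2 Two lemmas on the likelihood equation

Let $V\subset\mathscr H$ be a finite dimensional space containing the constants, and let $\nu$ be a linear functional on $V$ that vanishes on them. Consider
$$\min_{v\in V}\ \mathrm{KL}(f_u\|f_v)-\nu(v). \tag{1.2}$$
For $\nu=0$ this is the KL projection. When $\nu$ is the empirical measure minus $f_u\mu$, it is maximum likelihood estimation on $V$. A minimizer satisfies
$$\int(f_v-f_u)\,h\,d\mu=\nu(h)\qquad(h\in V). \tag{1.3}$$

**Lemma 2** *Let $\|u\|\le R$. Suppose that $\operatorname{osc}h\le B|h|_2$ and $|\nu(h)|\le\xi|h|_2$ on $V$. Suppose also that some $v_0\in V$ satisfies $\operatorname{osc}(u-v_0)\le1$ and $|u-v_0|_2\le\varepsilon$. There is a constant $C_R$ such that, if $C_RB(\varepsilon+\xi)\le1$, then Eq. (1.2) has a minimizer $v$, and*
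$$|v-v_0|_2\le C_R(\varepsilon+\xi),\qquad\operatorname{osc}(v-u)\le2.$$

*Proof* Taylor's formula gives $\mathrm{KL}(f_u\|f_v)=\int_0^1(1-t)\operatorname{Var}_{f_{u+t(v-u)}}(v-u)\,dt$. Hence
$$\mathrm{KL}(f_u\|f_v)\asymp|v-u|_2^2\qquad\text{if }\operatorname{osc}(v-u)\le2, \tag{1.4}$$
with constants depending on $R$. We may assume $\varepsilon+\xi>0$. On the sphere $|v-v_0|_2=\rho:=C_R(\varepsilon+\xi)$, the objective exceeds its value at $v_0$ by at least $c(\rho-\varepsilon)^2-C\varepsilon^2-\xi\rho$. This is positive if $C_R$ is large. By convexity the minimum is attained inside the sphere. □

As a first use, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $|\cdot|_2^2$ relative to $\|\cdot\|^2$. Let $V$ be spanned by the constants and the first $\ell$ eigenfunctions, and let $v_0$ be the truncation of $u$. Lemma 2 applies with $B=C\lambda_\ell^{-1/2}$ and $\varepsilon=\lambda_\ell^{1/2}\|u-v_0\|$, and yields (A-1). For the pseudo-MLE, the $\sqrt n$-consistency of the empirical mean element [5, Theorem 5] allows $\xi=O_p((n\lambda_\ell)^{-1/2})$. This gives norm consistency when $\ell\to\infty$ and $\sqrt n\lambda_\ell\to\infty$. The failures found below are therefore caused by the choice of subspaces.

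The next lemma says that if $V$ nearly contains $\mathscr P_d$, the residual behaves like a function of frequency at least $d$.

**Lemma 3** *Let $\|u\|\le R$, and let $v\in V$ satisfy Eq. (1.3) and $\operatorname{osc}(v-u)\le R$. Suppose that for each $t\in\mathscr P_d$ there is $\tilde t\in V$ with $\|t-\tilde t\|_2\le\eta\|t\|_2$ and $|\nu(\tilde t)|\le\xi\|t\|_2$. If $\eta$ is below a constant $c_R$, then $w=\log f_v-\log f_u$ satisfies*
$$\|w\|_2\le C_R\big(s_d\|v-u\|+\xi\big).$$

*Proof* Both densities integrate to one, so $w$ has a zero. Thus $|w|\le R$ and $\|w\|_{\mathscr H}\le C\|v-u\|$. We can write $f_v-f_u=\omega w$, where $\omega$ lies between two positive constants depending on $R$. Let $t$ be the $L^2(\mu)$ projection of $w$ onto $\mathscr P_d$. By Eqs. (1.3) and (1.1),
$$\int\omega w^2d\mu=\int\omega w(w-\tilde t)\,d\mu+\nu(\tilde t)\le C_R\|w\|_2\big(s_d\|v-u\|+\eta\|w\|_2\big)+\xi\|w\|_2.$$
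For small $\eta$, the term containing $\eta$ is absorbed by the left side. □

### 1.2.3 A criterion for (A-1) on the circle

Assume (C$_\gamma$) in this subsection, and define
$$p_r=\sum_{i\le\ell}x_i^r,\qquad D_\ell=\sum_{1\le r<1/\gamma}\frac{|p_r|}{\ell^{r\gamma}}.$$
Then $D_\ell\le C\ell^{1-\gamma}$, and $D_\ell=0$ if $\gamma=1$. Put $m=\lceil\ell/2\rceil$ and $q=C_0(2e/\ell)^\gamma$. Since $j!/i!\ge(j/e)^{j-i}$,
$$s_j/s_i\le q^{\,j-i}\qquad(0\le i\le j,\ \ j\ge\ell/2). \tag{1.5}$$

For $0<t<1$ let $A(t)=\sum_{r\ge1}|p_r|t^r/r$. We have $A(at)\le aA(t)$ for $0<a\le1$. The bound $|p_r|\le\ell$, used for $r\ge1/\gamma$, gives $A(q)\le C(1+D_\ell)$ for large $\ell$. Hence
$$M:=1+4e^{2A(q)}\le Ce^{CD_\ell}=e^{o(\ell)}.$$

Write
$$Q(\zeta)=\prod_{i\le\ell}(1-\bar x_i\zeta)=\sum_r\alpha_r\zeta^r,\qquad 1/Q(\zeta)=\sum_r\beta_r\zeta^r.$$
From $\log Q(\zeta)=-\sum_r\bar p_r\zeta^r/r$, both $\sum|\alpha_r|t^r$ and $\sum|\beta_r|t^r$ are at most $e^{A(t)}$. The zeros of $Q$ lie on the unit circle, so $|\alpha_r|=|\alpha_{\ell-r}|$. Therefore
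$$\sum_{r=0}^{\ell}|\alpha_r|\,t^{\min(r,\ell-r)}\le2e^{A(t)},\qquad\sum_{r\ge0}|\beta_r|t^r\le e^{A(t)}. \tag{1.6}$$

For a function $u$ with Fourier coefficients $u_j$, put $b_j(u)=u_j/s_j^2$ for $j\ne0$, and $b_0(u)=0$. A function belongs to the complexification of $V_\ell$ exactly when $b_j=\sum_ia_i\bar x_i^{\,j}$ for all $j\in\mathbb Z$ and some $a_i\in\mathbb C$. Since the centres are distinct, this is equivalent to
$$\sum_{r=0}^\ell\alpha_rb_{j-r}=0\qquad(j\in\mathbb Z). \tag{1.7}$$
A solution can be prescribed freely on the window $W=\{m-\ell,\dots,m-1\}$, which contains all $j$ with $|j|<m$. Let $\Pi u$ be the real part of the element of the complexification that has the same Fourier coefficients as $u$ on $W$. Then $\Pi$ is a linear projection onto $V_\ell$.

**Lemma 4** *The following hold for large $\ell$.*

*(i) For $u\in\mathscr H$, the error $z=u-\Pi u$ satisfies*
$$\|z\|\le2M\operatorname{dist}(u,V_\ell),\qquad|z|_2\le s_m\|z\|,\qquad\|z'\|_2\le ms_m\|z\|.$$

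*(ii) For $v\in V_\ell$, we have $\|v\|\le M|v|_2/s_m$ and $\|v'\|_2\le2\ell M|v|_2$.*

*(iii) Let $\kappa$ be an integer with $0\le\kappa<m$ and $\kappa+1\ge\sqrt qA(q)$. Put $\eta=4(e^2\sqrt q)^{\kappa+1}$. For $t\in\mathscr P_{m-\kappa}$,*
$$\|t-\Pi t\|_2\le\eta\|t\|_2,\qquad\|(t-\Pi t)'\|_2\le m\eta\|t\|_2.$$

*Proof* A solution of Eq. (1.7) satisfies $b_j=\sum_{i\in W}G(j,i)b_i$ for $j\notin W$. For $j\ge m$, division of power series by $Q$ gives
$$G(j,i)=-\sum_{j'=m}^j\beta_{j-j'}\,\alpha_{j'-i}.$$
With $r=j'-i$, we have $j'-|i|\ge\min(r,\ell-r)$. Indeed, the left side equals $r$ if $i\ge0$, and it equals $2j'-r\ge\ell-r$ if $i<0$. The indices $j<m-\ell$ are treated in the same way after the reflection $j\mapsto-j$, which conjugates the centres. By Eq. (1.6) and Young's convolution inequality, for $0<\rho<1$ the matrix
$$\big(\rho^{|j|-|i|}\,|G(j,i)|\big)_{j\notin W,\ i\in W}\quad\text{has operator norm at most }4e^{2A(\rho)}. \tag{1.8}$$

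Take $\rho=q$. Since $\|u\|^2=\sum_js_j^2|b_j(u)|^2$, Eqs. (1.5) and (1.8) give
$$\|\Pi u\|\le M\Big(\sum_{i\in W}s_i^2|b_i(u)|^2\Big)^{1/2}\le M\min\big(\|u\|,\ |u|_2/s_m\big).$$
This proves the first bounds of (i) and (ii). The other bounds in (i) hold because $z$ has only frequencies $|j|\ge m$, where $|j|s_j\le ms_m$. Splitting the frequencies of $v$ at $m$ gives $\|v'\|_2\le m|v|_2+ms_m\|v\|$, which completes (ii).

For (iii), the difference between $t$ and its complex extension has coefficients $-s_j^2b_j$, $j\notin W$. Only indices $|i|<m-\kappa$ contribute to these, and for such indices
$$(s_j/s_i)^2\le q^{(|j|-m+\kappa+1)/2}\,(q^{3/2})^{|j|-|i|}.$$
Apply Eq. (1.8) with $\rho=q^{3/2}$, and use $A(q^{3/2})\le\sqrt qA(q)\le\kappa+1$. For the derivative, use also $|j|q^{(|j|-m)/2}\le m$. □

**Proposition 1** *Let $\|u\|\le R$, and let $|\nu(h)|\le\xi\|h'\|_2$ on $V_\ell$. Suppose that $\ell$ exceeds a threshold depending on $R$, and that $\ell^2M^2\xi\le c_R$. Then Eq. (1.2) has a minimizer $v\in V_\ell$ with $\operatorname{osc}(v-u)\le2$, and*
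$$|v-u|_2\le C_RM\big(s_m\operatorname{dist}(u,V_\ell)+\ell\xi\big),\qquad\|v-u\|\le C_RM^2\big(\operatorname{dist}(u,V_\ell)+\ell\xi/s_m\big).$$

*Proof* Apply Lemma 2 with $v_0=\Pi u$. By Lemma 4 we may take $B=C\ell M$ and $\varepsilon=2Ms_m\operatorname{dist}(u,V_\ell)$, with $2\ell M\xi$ in place of $\xi$. Since $s_m\le C^m(m!)^{-\gamma}$, we have $\ell M^2s_m\to0$ uniformly in the centres. Thus $B\varepsilon\to0$ and $\operatorname{osc}(u-v_0)\to0$, as required. The first bound follows from Lemma 2. The second follows by applying Lemma 4 (ii) to $v-v_0$. □

For the lower bound we need a functional that vanishes on $V_\ell$ and is large on some basis vector.

**Lemma 5** *Let $\gamma<1$. For large $\ell$ there is a complex valued linear functional $\Lambda_\ell$, vanishing on $V_\ell$, such that*
$$|\Lambda_\ell w|\le\|w\|_2,\qquad\max_{j\le2\ell}|\Lambda_\ell\phi_j|\ge c\,s_me^{cD_\ell}.$$

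*Proof* Put
$$\Lambda_\ell w=\tfrac12e^{-qA(q)}s_m^2\sum_{r=0}^\ell\alpha_rb_{m-r}(w).$$
It vanishes on $V_\ell$ by Eq. (1.7). We have $s_m/s_{m-r}\le q^{\min(r,\ell-r)}$ and $A(q^2)\le qA(q)$, so Eq. (1.6) gives the first bound.

Let $q_1=c_0\ell^{-\gamma}$, and let $\Gamma$ be the maximum of $\log|Q|$ on $|\zeta|=q_1/2$. As $\log Q(0)=0$, Carathéodory's coefficient inequality gives $|p_r|(q_1/2)^r/r\le2\Gamma$ for every $r$. Hence $\Gamma\ge cD_\ell$. On the other hand,
$$e^\Gamma\le\sum_r|\alpha_r|(q_1/2)^r\le2\max_r|\alpha_r|q_1^r.$$
The maximum is attained at some $r<m$, because $\alpha_0=1$ while the terms with $r\ge m$ are at most $2^\ell q_1^m<1$. For $j=m-r$ we have $s_m/s_j\ge q_1^r$, and so
$$|\Lambda_\ell(s_jx^j)|=\tfrac12e^{-qA(q)}|\alpha_r|s_m^2/s_j\ge\tfrac14s_me^{cD_\ell-qA(q)}.$$
Finally, $s_jx^j=(\phi_{2j-1}+\mathrm i\phi_{2j})/\sqrt2$ and $qA(q)=o(1+D_\ell)$. □

**Theorem 1** *Assume* (C$_\gamma$). *For large $\ell$ and all distinct centres,*
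$$c\,e^{cD_\ell}\le\sup_{\|u\|\le1}\|u^{(\ell)}-u\|\le Ce^{CD_\ell}. \tag{1.9}$$
*An infinite sequence of distinct centres satisfies* (A-1) *if and only if*
$$\sum_{i\le\ell}x_i^r=O(\ell^{r\gamma})\qquad\text{for every integer }1\le r<1/\gamma. \tag{1.10}$$
*If Eq. (1.10) fails, then $\sup_\ell\|u^{(\ell)}\|=\infty$ for all $u$ in a dense $G_\delta$ subset of $\mathscr H$.*

*Proof* Proposition 1 with $\nu=0$ gives the upper bound in Eq. (1.9). A function orthogonal to every $V_\ell$ in $\mathscr H/\mathbb R$ takes the same value at all centres. It is real analytic, hence constant. Thus $\operatorname{dist}(u,V_\ell)\to0$ for every $u$. Under Eq. (1.10), $M$ is bounded, and Proposition 1 yields (A-1).

If $\gamma=1$, Eq. (1.10) is empty, and the lower bound follows by taking $u$ orthogonal to $V_\ell$. Let $\gamma<1$, and put $\kappa=\lfloor\sqrt qA(q)\rfloor=o(\ell)$ and $d=m-\kappa$. By Proposition 1 and Lemma 4 (iii), Lemma 3 applies to $v=u^{(\ell)}$ with $\xi=0$, for $\|u\|\le R$ and $\ell$ beyond a threshold depending on $R$. Since $w+u\in V_\ell$,
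$$|\Lambda_\ell u|=|\Lambda_\ell w|\le\|w\|_2\le C_Rs_d\|u^{(\ell)}-u\|. \tag{1.11}$$
Moreover,
$$\log(s_d/s_m)\le\kappa\log(1/q_1)\le C\sqrt q\,(\log\ell)(1+D_\ell)=o(1+D_\ell).$$
By Lemma 5, the functional $\Lambda_\ell/s_d$ therefore has norm at least $ce^{cD_\ell}$ on $\mathscr H/\mathbb R$. With Eq. (1.11), this gives the lower bound in Eq. (1.9).

If Eq. (1.10) fails, these norms are unbounded. The Banach–Steinhaus theorem and Eq. (1.11) then give the last assertion, and (A-1) fails. □

For example, the centres $x_j=e^{2\pi\mathrm ij\vartheta}$ with $\vartheta$ irrational have bounded power sums of each fixed order. They satisfy (A-1) for every $\gamma$.

### 1.2.4 Centres with a nonzero mean

The next proposition collects what is needed for the divergence theorem, in a form that also covers the interval.

**Proposition 2** *Assume* (G), *or* (C$_\gamma$) *with $\gamma<1$. There are integers $d_\ell\le\ell$ tending to infinity, and linear functionals $\Lambda_\ell$ depending measurably on the centres, with the following properties for large $\ell$.*

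*(i) For each $t\in\mathscr P_{d_\ell}$ there is $\tilde t\in V_\ell$ with $\|t-\tilde t\|_*\le\ell^{-10}\|t\|_2$.*

*(ii) $\Lambda_\ell$ vanishes on $V_\ell$, and $|\Lambda_\ell w|\le\|w\|_2$.*

*(iii) For each $\delta>0$ there are $c_\delta>0$ and $\ell_\delta$ such that $\ell\ge\ell_\delta$ and $|\sum_{i\le\ell}x_i|\ge\delta\ell$ imply*
$$\max_{j\le2\ell}|\Lambda_\ell\phi_j|\ge s_{d_\ell}\exp(c_\delta\ell^{1-\gamma}).$$

*Proof* On the circle, fix $a$ with $\max(0,1-3\gamma/2)<a<1-\gamma$. Put $\kappa=\lceil\ell^a\rceil$ and $d_\ell=m-\kappa$. Since $\sqrt qA(q)=O(\ell^{1-3\gamma/2})$, Lemma 4 (iii) gives (i). Lemma 5 gives (ii) and (iii), because $D_\ell\ge\delta\ell^{1-\gamma}$ and $\log(s_{d_\ell}/s_m)=O(\ell^a\log\ell)$.

Now assume (G). Put $\kappa=\lceil\ell^{1/4}\rceil$, $d_\ell=\ell-\kappa$ and $y_i=x_i/\sigma^2$. Then $V_\ell=\mathbb R+g\,\mathscr E_\ell$, where $\mathscr E_N=\operatorname{span}\{e^{y_ix}:i\le N\}$.

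*The orthogonal complement of $\mathscr E_N$.* Let $\mathscr O_d\subset L^2(\mu)$ be the orthogonal complement of the polynomials of degree less than $d$. Write
$$J\psi(x)=\int_x^1\psi,\qquad F_\psi(y)=\int e^{yx}\psi(x)\,d\mu(x).$$
The orthonormal Legendre polynomials satisfy, for $j\ge1$,
$$JL_j=\frac{L_{j-1}}{\sqrt{(2j-1)(2j+1)}}-\frac{L_{j+1}}{\sqrt{(2j+1)(2j+3)}}.$$
So for $d\ge1$, $J$ maps $\mathscr O_d$ into $\mathscr O_{d-1}$ with norm at most $2/d$. Integration by parts gives $F_{J\psi}(y)=F_\psi(y)/y$ on $\mathscr O_d$.

On $\mathscr O_N$ define $S_N=\prod_{i\le N}(1-y_iJ)=\sum_r\alpha_rJ^r$. Since $|\alpha_r|\le\binom Nr\sigma^{-2r}$,
$$\|\alpha_rJ^r\psi\|_2\le\frac{(2\sigma^{-2})^r}{r!}\|\psi\|_2,\qquad F_{S_N\psi}(y)=F_\psi(y)\prod_{i\le N}\Big(1-\frac{y_i}y\Big). \tag{1.12}$$
The function $F_\psi(y)/y^N$ is entire, so $S_N\psi\perp\mathscr E_N$.

Conversely, let $\chi\perp\mathscr E_N$. The function $F_\chi(y)\prod_{i\le N}y/(y-y_i)$ is entire of exponential type at most one, and vanishes to order at least $N$ at the origin. On the imaginary axis it is bounded by $|F_\chi|$. By the Paley–Wiener and Plancherel theorems, it equals $F_\psi$ for some $\psi\in\mathscr O_N$ with $\|\psi\|_2\le\|\chi\|_2$. Thus $\chi=S_N\psi$.

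*Proof of (i).* Let $t=g\tau$ with $\deg\tau<\ell-\kappa$, and put $\tau_1=\tau'-y_\ell\tau$. For $\psi\in\mathscr O_{\ell-1}$ and $r<\kappa$, the function $J^r\psi$ is orthogonal to $\tau_1$. Duality and Eq. (1.12) give some $h\in\mathscr E_{\ell-1}$ with
$$\|\tau_1-h\|_2\le\|\tau_1\|_2\sum_{r\ge\kappa}\frac{(2\sigma^{-2})^r}{r!}\le\ell^{-11}\|t\|_2.$$
Here we used the Markov inequality $\|\tau_1\|_2\le C\ell^2\|t\|_2$.

Let $\rho$ solve $\rho'-y_\ell\rho=\tau_1-h$ with $\rho(0)=0$. Then $\|\rho\|_*\le C\|\tau_1-h\|_2$. Also $(\tau-\rho)'-y_\ell(\tau-\rho)=h$, and the $y_i$ are distinct, so $\tau-\rho\in\mathscr E_\ell$. The function $\tilde t=g(\tau-\rho)$ satisfies (i).

*Proof of (ii).* Choose real $a,b$ with $a^2+b^2=1$, measurably in the centres, such that
$$\chi=S_\ell\psi,\qquad\psi=aL_\ell+bL_{\ell+1},$$
is orthogonal to $1/g$. By Eq. (1.12), $\|\chi\|_2\le e^{2/\sigma^2}$. Hence $\Lambda_\ell w=c_1\int\chi w/g\,d\mu$ satisfies (ii) for a suitable constant $c_1>0$.

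*Proof of (iii).* Rodrigues' formula gives
$$F_{L_j}(y)=\frac{\sqrt{2j+1}\;y^j}{(2j+1)!!}\,G_j(y),\qquad G_j(y)=\frac{\int_{-1}^1e^{yx}(1-x^2)^jdx}{\int_{-1}^1(1-x^2)^jdx}.$$
Take $y=z\sqrt\ell/\sigma$, where $z=\pm e^{\mathrm i\pi/4}$ and the sign of $\operatorname{Re}z$ is opposite to that of $\sum_ix_i$. After rescaling $x$ by $\sqrt\ell$, dominated convergence shows that $G_\ell(y)$ and $G_{\ell+1}(y)$ both tend to $e^{z^2/4\sigma^2}\ne0$. Therefore
$$F_\psi(y)=F_{L_\ell}(y)\Big(a+b\,\frac{z+o(1)}{2\sigma\sqrt\ell}\Big).$$
The last factor has modulus at least $c/\sqrt\ell$: use its imaginary part if $|b|\ge1/2$, and its real part otherwise.

We also have $(2\ell+1)!!\le2^{\ell+1}(\ell+1)!$ and
$$\sum_{i\le\ell}\log|1-y_i/y|=-\operatorname{Re}\sum_{i\le\ell}y_i/y+O(1)\ge\frac{\delta\sqrt\ell}{\sigma\sqrt2}-C.$$
Thus Eq. (1.12) yields
$$|F_\chi(y)|\ge\frac c\ell\,s_\ell\Big(\frac{\ell^\ell}{\ell!}\Big)^{1/2}\exp\Big(\frac{\delta\sqrt\ell}{\sigma\sqrt2}\Big).$$
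On the other hand, $c_1F_\chi(y)=\sum_{j\ge0}(\Lambda_\ell\phi_{j+1})(\sigma y)^j/\sqrt{j!}$, and $\ell^j/j!\le\ell^\ell/\ell!$ for all $j$. Hence
$$\sum_{j\ge1}|\Lambda_\ell\phi_j|\ge\frac c\ell\,s_\ell\exp\Big(\frac{\delta\sqrt\ell}{\sigma\sqrt2}\Big).$$
By (ii), the terms with $j>2\ell$ contribute at most $\sum_{j\ge2\ell}\sigma^{-j}/\sqrt{j!}=o(s_\ell)$. Since $\log(s_{d_\ell}/s_\ell)=O(\ell^{1/4}\log\ell)$, (iii) follows. □

## 1.3 Pseudo maximum likelihood estimation with sample centres

Let $X_1,X_2,\dots$ be i.i.d. with density $f_*=f_{u_*}$, $u_*\in\mathscr H$, and take $x_i=X_i$. These centres are almost surely distinct. For $\ell\le n$ the pseudo-MLE is
$$\widehat u_n^{(\ell)}=\arg\max_{v\in V_\ell}\ \frac1n\sum_{i=1}^nv(X_i)-\Psi(v).$$
If there is no maximizer, its distance from every point is taken to be infinite.

The estimator solves Eq. (1.2) with $u=u_*$ and $\nu_n(h)=\frac1n\sum_ih(X_i)-E_{f_*}[h]$. Integration by parts gives
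$$|\nu_n(h)|\le\xi_n\|h'\|_2,\qquad\xi_n=O_p(n^{-1/2}), \tag{1.13}$$
where $\xi_n$ is a constant multiple of the Kolmogorov–Smirnov statistic. This bound holds for all smooth $h$ simultaneously, so it applies even though $V_\ell$ depends on the sample.

### 1.3.1 Cases of consistency

**Corollary 1** *Assume* (C$_\gamma$). *If $\gamma=1$, or if $\gamma>1/2$ and $E_{f_*}[X]=0$, the sample centres satisfy* (A-1) *almost surely. In all other cases they violate it almost surely.*

*Proof* For $\gamma=1$, Eq. (1.10) is empty. For $1/2\le\gamma<1$ it consists of the single condition $\sum_{i\le\ell}X_i=O(\ell^\gamma)$, and for $\gamma<1/2$ it includes that condition. Apply the strong law of large numbers when $E_{f_*}[X]\ne0$, and the law of the iterated logarithm otherwise. □

**Theorem 2** *Assume* (C$_\gamma$). *Let $u_*\in\mathscr H$, and let $\ell_n\to\infty$ be deterministic with $\ell_n=O(\log n)$. Then $\widehat u_n=\widehat u_n^{(\ell_n)}$ exists with probability tending to one, and the following hold.*

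*(i) $\mathrm{KL}(f_*\|f_{\widehat u_n})\to0$ in probability. If $\ell_n=\lceil\log n\rceil$, it is $O_p(n^{-1+\varepsilon})$ for every $\varepsilon>0$.*

*(ii) Suppose that $\gamma=1$, or that $\gamma\ge1/2$ and $E_{f_*}[X]=0$. If $\sqrt n\,s_{\lceil\ell_n/2\rceil}/\ell_n\to\infty$, then $\|\widehat u_n-u_*\|\to0$ in probability.*

*Proof* We have $M\le e^{o(\ell_n)}=n^{o(1)}$ uniformly in the centres. By Eq. (1.13), Proposition 1 applies with probability tending to one. Together with Eq. (1.4), it bounds the KL divergence by $CM^2(s_m+\ell_n\xi_n)^2$, with $C$ depending on $u_*$. Since $s_m\le C^m(m!)^{-\gamma}$, this proves (i).

Under the hypotheses of (ii), $D_{\ell_n}=O_p(1)$ by Chebyshev's inequality, so $M=O_p(1)$. Also $\operatorname{dist}(u_*,V_{\ell_n})\to0$ almost surely. The second bound of Proposition 1 completes the proof. □

For the Gaussian RBF kernel on the circle and a true density with mean zero, the estimator is thus consistent in norm although (A-1) fails almost surely. The next subsection shows that such densities are exceptional.

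### 1.3.2 Divergence for every choice of the dimension

Let $U_1,U_2,\dots$ be independent and uniform on $[-1,1]$. We say that a property holds for *almost every* $u_*$ if, for every $u_0\in\mathscr H$ and every $\varepsilon>0$, it holds with probability one for
$$u_*=u_0+\varepsilon\sum_{j\ge1}\frac{U_j}{j}\phi_j. \tag{1.14}$$
This is a form of prevalence [7]. In particular, such a property holds on a dense subset of $\mathscr H$.

**Lemma 6** *In the setting of Proposition 2, for almost every $u_*$ there is $c_*>0$ such that, almost surely,*
$$|\Lambda_\ell u_*|\ge s_{d_\ell}\exp(c_*\ell^{1-\gamma})\qquad\text{for all sufficiently large }\ell. \tag{1.15}$$

*Proof* Draw $u_*$ by Eq. (1.14), and then draw the sample from $f_{u_*}$. Constants in this proof may depend on $\varepsilon$.

First, $E_{f_*}[X]\ne0$ almost surely. To see this, let $\phi=\phi_1$ on the circle and $\phi=\phi_2$ on the interval, so that $\phi(x)$ has the sign of $\operatorname{Re}x$. For any $u$, the function $t\mapsto\int(\operatorname{Re}x)e^{u+t\phi}d\mu$ is entire and tends to infinity as $t\to+\infty$. Its zeros are therefore isolated. The claim follows by conditioning on all coefficients except that of $\phi$.

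Next fix $j\le2\ell$, and condition on $X_1,\dots,X_\ell$ and $(U_i)_{i\ne j}$. This fixes $\Lambda_\ell$. The conditional density of $U_j$ on $[-1,1]$ is proportional to $\prod_{i\le\ell}f_{u_*}(X_i)$. Its logarithm is Lipschitz with constant $\varepsilon\ell\operatorname{osc}\phi_j\le C\ell$, so the density is at most $C\ell$.

The inequality $|\Lambda_\ell u_*|<\ell^{-5}|\Lambda_\ell\phi_j|$ confines $U_j$ to an interval of length at most $2j\ell^{-5}/\varepsilon$. It therefore has probability at most $C\ell^{-3}$. A union bound over $j\le2\ell$ and the Borel–Cantelli lemma show that, almost surely,
$$|\Lambda_\ell u_*|\ge\ell^{-5}\max_{j\le2\ell}|\Lambda_\ell\phi_j|\qquad\text{for all sufficiently large }\ell.$$
By the strong law of large numbers, Proposition 2 (iii) eventually applies with $\delta=|E_{f_*}[X]|/2$. Fubini's theorem gives the assertion. □

**Theorem 3** *Assume* (G), *or* (C$_\gamma$) *with $\gamma<1$. For almost every $u_*$ the following hold.*

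*(i) Almost surely, $\|u_*^{(\ell)}\|\to\infty$. On the circle, $\log\|u_*^{(\ell)}\|\asymp\ell^{1-\gamma}$ almost surely.*

*(ii) For every $R>0$,*
$$\lim_{\ell_0\to\infty}\ \limsup_{n\to\infty}\ \Pr\Big(\min_{\ell_0\le\ell\le n}\|\widehat u_n^{(\ell)}-u_*\|\le R\Big)=0.$$
*In particular, $\|\widehat u_n^{(\ell_n)}\|\to\infty$ in probability for all random $\ell_n\le n$ that tend to infinity in probability.*

*(iii) The smallest error over all dimensions stays away from zero:*
$$\lim_{\rho\to0}\ \limsup_{n\to\infty}\ \Pr\Big(\min_{\ell\le n}\|\widehat u_n^{(\ell)}-u_*\|\le\rho\Big)=0.$$

*Proof* Fix $u_*$ for which Lemma 6 holds. Constants may now depend on $u_*$ and $R$.

(i) Suppose that $\|u_*^{(\ell)}-u_*\|\le R$ and that $\ell$ is large. Lemma 3 and Proposition 2 give $|\Lambda_\ell u_*|\le Cs_{d_\ell}$, as in Eq. (1.11). By Eq. (1.15), this happens for only finitely many $\ell$.

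On the circle, Proposition 1 gives $\operatorname{osc}(u_*^{(\ell)}-u_*)\le2$ for all large $\ell$. So Eq. (1.11) holds with $d=d_\ell$ without any bound on the norm, and Eq. (1.15) gives the lower rate. The upper rate follows from Proposition 1 and $D_\ell\le C\ell^{1-\gamma}$.

(ii) Put $\zeta_n=1+\sqrt n\,\xi_n=O_p(1)$. Suppose that $\|\widehat u_n^{(\ell)}-u_*\|\le R$ for some $\ell\ge\ell_0$, with $\ell_0$ large. Let $\widehat f$ be the estimated density and $w=\log\widehat f-\log f_*$. By Lemma 3, Proposition 2 (i), and Eqs. (1.1) and (1.13),
$$\|w\|_2\le C\big(s_d+d^2\zeta_nn^{-1/2}\big)\qquad(1\le d\le d_\ell). \tag{1.16}$$
Let $N=N_n$ be the least $d\ge1$ with $s_d\le n^{-1/2}/d$. Then $N\to\infty$ and $N=O(\log n)$. We show that bias excludes $d_\ell\le N$ and that sampling noise excludes $d_\ell>N$.

*The case $d_\ell\le N$.* By the minimality of $N$,
$$s_{d_\ell}\ge c\,\ell^{-1}s_{d_\ell-1}\ge c\,\ell^{-2}n^{-1/2}.$$
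Eq. (1.16) with $d=d_\ell$ then gives
$$|\Lambda_\ell u_*|=|\Lambda_\ell w|\le C\zeta_n\ell^4s_{d_\ell}.$$
So either $C\zeta_n\ge\ell_0$, or $|\Lambda_\ell u_*|\le\ell^5s_{d_\ell}$ for some $\ell\ge\ell_0$. By tightness of $\zeta_n$ and Eq. (1.15), both events have probability tending to zero as $\ell_0\to\infty$, uniformly in $n$.

*The case $d_\ell>N$.* Choose $t_N\in\mathscr P_{N+1}$ that has norm one and is orthogonal to $\mathscr P_N$ in $L^2(f_*\mu)$. This function depends neither on the sample nor on $\ell$. Lemma 1 gives $\|t_N\|_\infty\le CN^2=o(\sqrt n)$. Applied to the constant $1$, it also gives $|E_{f_*}[t_N]|\le Cs_N\to0$. By Lindeberg's theorem, $\sqrt n\,\nu_n(t_N)$ converges in law to a standard normal variable.

Take $\tilde t\in V_\ell$ from Proposition 2 (i). Since $\ell>N$, we have $\|t_N-\tilde t\|_*\le CN^{-10}$. The likelihood equation (1.3) for $\tilde t$ gives
$$\nu_n(t_N)=\nu_n(t_N-\tilde t)+\int(\widehat f-f_*)(\tilde t-t_N)\,d\mu+E_{f_*}[(e^w-1-w)t_N]+E_{f_*}[wt_N].$$
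Up to constants, the four terms are bounded by $N^{-10}\xi_n$, $N^{-10}\|w\|_2$, $N^2\|w\|_2^2$ and $s_N$. The last bound uses the orthogonality of $t_N$ and Lemma 1. Eq. (1.16) with $d=N$ gives $\|w\|_2\le CN^2\zeta_nn^{-1/2}$. Therefore
$$\sqrt n\,|\nu_n(t_N)|\le C\big(N^{-8}\zeta_n+N^6\zeta_n^2n^{-1/2}+N^{-1}\big).$$
Neither side depends on $\ell$, and the right side tends to zero in probability. Because the limit law has no atom at zero, the probability of this event tends to zero. This proves (ii).

(iii) Almost surely $\Lambda_\ell u_*\ne0$ for all large $\ell$, so $u_*$ belongs to none of the nested spaces $V_\ell$. For $\ell<\ell_0$ the error is at least $\operatorname{dist}(u_*,V_{\ell_0})$. This distance is almost surely positive and does not depend on $n$. The dimensions $\ell\ge\ell_0$ are covered by (ii) with $R=1$. Let $\rho\to0$, and then $\ell_0\to\infty$. □

Theorems 2 and 3 together give a sharp threshold. Under (C$_\gamma$), some choice of the number of sample centres makes the pseudo-MLE consistent in the manifold topology at every true density if and only if $\gamma=1$.

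## 1.4 Concluding Remarks

For the Gaussian RBF kernel on the interval or the circle, the norm convergence behind the consistency theorem of [5] does not extend to subspaces spanned at sample points. The obstruction is the mean of the centres. When it is nonzero, the $L^2$ error of the projection typically exceeds the spectral scale by a factor $\exp(c\sqrt\ell)$. This factor is negligible against the factorial decay of the eigenvalues, but the RKHS norm divides that decay out and leaves the factor. On the circle, (A-1) is restored by balancing finitely many power sums of the centres, or by passing to the wrapped Gaussian kernel.

Several questions remain. The proofs use the recurrence (1.7) and the factorization (1.12), both of which are one dimensional, and we do not know the criterion in higher dimensions. Kernels of finite smoothness, such as the Laplacian kernel, are not covered. On the interval we have proved divergence for sample centres but have not characterized (A-1) for general centres. The exact constant in the exponent of Theorem 3 (i) is also open.
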